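# SHARP BIC PENALTIES FOR COX REGRESSION MODELS WITH DIVERGING DIMENSIONALITY AND ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how large a BIC-type penalty must be in the Cox model when no regularity conditions are imposed. For time-independent covariates and independent right censoring, we prove that the log partial likelihood ratio of a submodel with $m$ covariates is at most $(1+o(1))m\log n$ with high probability, whatever the design and the true parameter. Suppose that $s$ of $d$ covariates are relevant. It follows that the penalty $(2+\epsilon)\log(nd)$ per covariate selects $O(s)$ covariates, and none if $s=0$. Under an identifiability condition, the penalty $(2+\epsilon)\{(s+1)\log n+\log d\}$ is selection consistent. The constant 2 cannot be lowered in the first result when $d\to\infty$ and $d\le n!$, nor in the second when $s\to\infty$, $d>s$ and $s+\log d=n^{o(1)}$.

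**Keywords:** Cox models; modified BIC; partial likelihood ratio; sample compression; SICA penalty

**2010 MR Subject Classification:** 62N01; 62N02

## 1 Introduction

In the Cox model [7], a subject with covariates $\mathbf z\in\mathbb R^d$ has hazard function

$$h(t|\mathbf z)=h_0(t)\exp(\boldsymbol\beta_0^T\mathbf z).\tag{1.1}$$

Let $T_i$ and $C_i$ be the failure and censoring times of subject $i=1,\dots,n$. Put $\delta_i=I(T_i\le C_i)$ and $R(t)=\{j:\min(T_j,C_j)\ge t\}$. The log partial likelihood is

$$l_n(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\Big\{\boldsymbol\beta^T\mathbf z_i-\log\sum_{j\in R(T_i)}\exp(\boldsymbol\beta^T\mathbf z_j)\Big\}.$$

Sparse estimators are obtained by penalizing $l_n$. For example, the SICA penalty of Lv and Fan [15] leads to maximizing

$$Q_n(\boldsymbol\beta)=l_n(\boldsymbol\beta)-n\sum_{j=1}^d\frac{\lambda(\tau+1)|\beta_j|}{|\beta_j|+\tau}.\tag{1.2}$$

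Shi et al. [18] tuned $(\lambda,\tau)$ by minimizing the modified BIC

$$\mathrm{MBIC}(\boldsymbol\beta)=-2l_n(\boldsymbol\beta)+k_n\|\boldsymbol\beta\|_0.\tag{1.3}$$

Their consistency theorem assumes seven regularity conditions, a signal condition and $d/k_n\to0$, while their simulations use $k_n=2\log n$. Consistency results for other criteria were given by Luo et al. [14], Ni and Cai [17] and Li et al. [13]. Oracle inequalities for the lasso appear in [10, 12], and a calibration of the penalty under the null model in [19]. These results rest on conditions such as bounded covariates or linear predictors, a well-conditioned information matrix, or a limit on the size of the candidate models. Such conditions are hard to check, and the quadratic approximation behind the BIC fails when a submodel nearly separates the failures from their risk sets.

In this paper we ask which $k_n$ is justified by model (1.1) alone. The answer depends on how large the maximized partial likelihood ratio can be. The closest result is due to Chardon, Pathak and Zhivotovskiy [4], who showed that the worst-case log likelihood ratio of $m$-dimensional logistic regression has order $m\log(en/m)$ for $3\le m\le n$. That bound is false for the Cox model. Their approach through hyperplane arrangements does carry over, but it involves all pairs of subjects and gives $m\log(en^2/m)$.

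Our main theorem replaces this by $(1+o(1))m\log n$, for time-independent covariates and independent right censoring. It identifies the critical penalty for controlling the selected model size as $2\log(nd)$, for all $d\to\infty$ with $d\le n!$. When $d=n^{o(1)}$, this is to first order twice the ordinary BIC penalty, the value used empirically in [18]. We also find the critical penalty for exact selection of an identifiable model of diverging, subpolynomial size when $\log d=n^{o(1)}$.

The paper is organized as follows. Section 2 describes the selector and proves the upper bounds. Section 3 gives matching lower bounds, and Section 4 contains concluding remarks.

## 2 Modified BIC (MBIC) for Arbitrary Designs

### 2.1 Methodology

Let $\mathcal A=\{j:\beta_{0j}\ne0\}$ and $s=|\mathcal A|$. All features of the model may depend on $n$. Our assumption on the data is the following.

**(A1)** The covariates do not depend on time. Given all covariates and censoring times, the $T_i$ are finite, independent and follow (1.1).

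We condition on the covariates and censoring times throughout, so both are arbitrary. Let $\hat{\boldsymbol\beta}$ minimize (1.3) over any data-dependent set of candidates, such as a SICA path, and let $\widehat{\mathcal A}$ be its support. We only need one candidate that is nearly as good as the truth:

**(A2)** $\mathrm{MBIC}(\hat{\boldsymbol\beta})\le\mathrm{MBIC}(\boldsymbol\beta_0)+o_p(k_n)$.

**Remark 1** Condition (A2) holds for best subset selection. It also holds for global maximizers of (1.2) over a cube $[-a,a]^d\ni\boldsymbol\beta_0$, if the tuning grid contains $\lambda=k_n/\{2n(1+\tau)\}$ for a small enough $\tau$. Indeed, let $\Gamma=2n\max|z_{ij}|$, which bounds the partial derivatives of $l_n$. Each nonzero coordinate of a maximizer satisfies $k_n\tau/(|\beta_j|+\tau)^2\le2\Gamma$. Hence its MBIC is within $d\sqrt{2\Gamma k_n\tau}$ of the minimum over the cube.

For $\eta\in\mathbb R^n$, let $p^\eta(t)$ be the probability vector on $R(t)$ proportional to $e^{\eta_j}$. Write $p^{\boldsymbol\beta}$ when $\eta_j=\boldsymbol\beta^T\mathbf z_j$, and $p^0=p^{\boldsymbol\beta_0}$. With $\mathsf h^2(p,q)=1-\sum_j\sqrt{p_jq_j}$, define the prediction loss

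$$\mathcal H_n(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\,\mathsf h^2\{p^{\boldsymbol\beta}(T_i),p^0(T_i)\}.$$

For exact selection we assume that omitting a relevant covariate is visible in this loss.

**(A3)** For every fixed $a>0$, with probability tending to one, $\mathcal H_n(\boldsymbol\beta)>ask_n$ for all $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_0\le as$ whose support does not contain $\mathcal A$.

This plays the role of the minimum signal condition in [18].

### 2.2 Theoretical Results

For $S\subset\{1,\dots,d\}$, which need not contain $\mathcal A$, let

$$\Lambda(S)=\sup_{\mathrm{supp}(\boldsymbol\beta)\subset S}l_n(\boldsymbol\beta)-l_n(\boldsymbol\beta_0).$$

The supremum need not be attained. Put $w_i=\exp(\boldsymbol\beta_0^T\mathbf z_i)$, $H_0(t)=\int_0^th_0$ and

$$\mathcal E=\{n^{-2}\le w_iH_0(T_i)\le2\log n\ \text{ for all } i\}.$$

The variables $w_iH_0(T_i)$ are standard exponential, so $P(\mathcal E)\ge1-2/n$. This event does not depend on $S$.

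**Theorem 1** (Likelihood ratio inequality) Assume (A1) and let $|S|=m\ge1$.

(i) There are absolute constants $c_0,n_0$ such that, for all $n\ge n_0$ and $x\ge0$,

$$P\Big[\mathcal E\cap\Big\{\Lambda(S)>\Big(1+\frac{c_0\log\log n}{\log n}\Big)(m\log n+x)\Big\}\Big]\le e^{-x}.\tag{2.1}$$

(ii) For all $n\ge m$, $\;E\exp\{\Lambda(S)\}\le(en^2/m)^m$.

In what follows, $\epsilon\in(0,1)$ is fixed. The next two theorems place no bound on $d$ or on the size of the candidate models.

**Theorem 2** (Model size and prediction) Assume (A1), (A2) and $k_n\ge(2+\epsilon)\log(nd)$. There is a constant $c_\epsilon$, depending only on $\epsilon$, such that

$$P\big[\,|\widehat{\mathcal A}|\le c_\epsilon s\ \text{ and }\ \mathcal H_n(\hat{\boldsymbol\beta})\le c_\epsilon sk_n\big]\to1.$$

In particular, $P[\widehat{\mathcal A}=\emptyset]\to1$ if $\boldsymbol\beta_0=\mathbf 0$.

**Theorem 3** (Selection consistency) Assume (A1)–(A3) and $k_n\ge(2+\epsilon)\{(s+1)\log n+\log d\}$. Then $P[\widehat{\mathcal A}=\mathcal A]\to1$.

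**Remark 2** For $d\le n$, Theorem 1(ii) shows that

$$\{\boldsymbol\beta:\ l_n(\boldsymbol\beta)\ge\sup l_n-d\log(en^2/d)-\log(1/\alpha)\}$$

covers $\boldsymbol\beta_0$ with probability at least $1-\alpha$, at every sample size, under (A1) alone.

### 2.3 Auxiliary Lemmas

Transforming time by $H_0$ leaves $l_n$ unchanged almost surely. We therefore take $T_i$ exponential with rate $w_i$, and put $W(t)=\sum_{j\in R(t)}w_j$. A *failure* means a subject with $\delta_i=1$.

Let $V\subset\mathbb R^n$ be the space of linear predictors of $S$. Replacing $m$ by $\min(m,n)$, we may assume $\dim V\le m\le n$. Except in Lemmas 1 and 2 and Theorem 1(ii), $n$ exceeds an absolute constant. The letter $c$ denotes positive absolute constants that may change from line to line.

**Lemma 1** Let $q(t)$ be a predictable nonnegative vector, supported on $R(t)$, with sum at most one. Put $Z(q)=\prod_{i:\delta_i=1}q_i(T_i)/p^0_i(T_i)$. Then $EZ(q)\le1$. Moreover, for any set $\mathcal I$ of subjects, intervals $J_i$ and $A>0$,

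$$E\Big[Z(q)\prod_{i\in\mathcal I}I\{\delta_i=1,\ T_i\in J_i,\ T_iW(T_i)\le A\}\Big]\le\prod_{i\in\mathcal I}\int_{J_i}\frac At\,dt.\tag{2.2}$$

**Proof** By enlarging $q$, we may assume that it sums to one whenever $R(t)\neq\emptyset$. Let $\mathbb Q$ be the law of the observed data when subject $j$ fails with intensity $W(t)q_j(t)$. The total intensity is the same as under $P$. The likelihood formula for counting processes [1, Section II.7] therefore gives $d\mathbb Q/dP=Z(q)$.

For (2.2), we may assume that the integrals are finite. Let $N_i(t)$ indicate that the $i$th event in (2.2) has occurred by time $t$. Its $\mathbb Q$-intensity is at most $I(t\in J_i)A/t$. Thus $N_i(t)+\int_{J_i\cap(t,\infty)}A\,du/u$ is a bounded nonnegative supermartingale of finite variation. These processes have no common jumps, so their product is a supermartingale. Comparing $t=\infty$ with $t=0$ gives (2.2). ∎

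The next lemma is the usual compression form of Helly's theorem.

**Lemma 2** If finitely many closed convex subsets of $V$ intersect, the point of least norm in their intersection is also the point of least norm in the intersection of at most $m$ of them.

**Proof** If the point is zero, use the empty subfamily. Otherwise add the open ball about zero whose radius is the norm of the point. The enlarged family has empty intersection. By Helly's theorem [16], so does a subfamily of at most $m+1$ sets, and it must include the ball. ∎

**Lemma 3** There is a nonrandom set $\mathcal N\subset V$ with $|\mathcal N|\le n^{6m}$ and the following property. For each $\eta\in V$ there is $\eta'\in\mathcal N$ such that $p_i^{\eta'}(t)\ge e^{-2/n}p_i^\eta(t)$ whenever $p_i^\eta(t)\ge e^{-n^2}$.

**Proof** Consider the at most $3n^5$ inequalities $\zeta_j-\zeta_i\le u$ on $\zeta\in V$, with $u\in n^{-1}\mathbb Z\cap[-n^2,n^2]$. Let $\eta'$ be the point of least norm that satisfies all those satisfied by $\eta$. By Lemma 2, at most $n^{6m}$ points arise. If $p_i^\eta(t)\ge e^{-n^2}$, then $\eta'_j-\eta'_i\le\max(\eta_j-\eta_i,-n^2)+1/n$ for $j\in R(t)$. Hence $1/p_i^{\eta'}\le e^{1/n}(1/p_i^\eta+ne^{-n^2})\le e^{2/n}/p_i^\eta$. ∎

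On $\mathcal E$, every failure has $p_i^0(T_i)\ge n^{-4}$, so

$$l_n(\boldsymbol\beta_0)\ge-4n\log n.\tag{2.3}$$

Fix $x\ge0$ and put

$$r=x+9m\log n,\qquad\rho=r/m,\qquad M=4\log n.$$

Divide time into periods $I_v=(2^{v-1},2^v]$, $v\in\mathbb Z$, and let

$$U_v=\{j:\ n^{-2}\le w_j2^v\le4\log n,\ C_j>2^{v-1}\},\qquad\mathcal P=\{(j,v):j\in U_v\}.$$

Give each pair the mass $\nu(j,v)=w_j2^v$. The indices $v$ with $j\in U_v$ lie among at most $4\log n$ consecutive integers, so $|\mathcal P|\le4n\log n$. On $\mathcal E$, every failure in $I_v$ belongs to $U_v$. Also, for $t\in I_v$, every $j\in R(t)\setminus U_v$ has $w_j2^v<n^{-2}$.

For $\eta\in V$ and $j\in R(t)$, let the *gap* $\gamma_j(t)$ equal $\max_{l\in R(t)}\eta_l-\eta_j$ if this exceeds $M$, and zero otherwise. Let $\mu_v$ be a $w$-weighted median of $\eta$ on $U_v$. Define

$$G(\eta)=\sum_i\delta_i\gamma_i(T_i),\qquad\Delta(\eta)=\nu\{(j,v)\in\mathcal P:|\eta_j-\mu_v|>M\}.$$

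Note that $\Delta(\eta)$ is nonrandom.

**Lemma 4** There is an absolute constant $c_1\ge1$ such that $P[G(\eta)\le2r]\le e^{-r}$ whenever $\Delta(\eta)>\Delta_0:=c_1r\log^2n$.

**Proof** Consider a period $v$ whose contribution $\Delta_v$ to $\Delta(\eta)$ is positive. Take the heavier tail and the opposite half of $U_v$. This gives sets $U^+,U^-\subset U_v$, each of mass at least $\Delta_v/2$, with $\min_{U^+}\eta>\max_{U^-}\eta+M$.

Put $t_v=2^v/(4\log n)$ and $u=\Delta_v/(8\log n)$. Every $j\in U_v$ has $w_jt_v\le1$ and $C_j>t_v$. Also $\sum_{U^-}w_jt_v\ge u$ and $|U^+|\ge\max(1,u)$. Let $G_v$ be the number of members of $U^-$ that fail by $t_v$ if some member of $U^+$ survives $t_v$, and zero otherwise. Each failure so counted has gap above $M\ge1$. By independence,

$$Ee^{-G_v}\le1-(1-e^{-\max(1,u)/3})(1-e^{-u/3})\le e^{-cu}.$$

Within one residue class of $v$ modulo $\lceil4\log n\rceil$, the sets $U_v$ are disjoint. The corresponding $G_v$ are independent and their sum is at most $G(\eta)$. Choosing the class with the largest $\sum\Delta_v$ gives $Ee^{-G(\eta)}\le\exp\{-c\Delta(\eta)/\log^2n\}$. Markov's inequality completes the proof. ∎

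A *frame* consists of an anchor $a_v\in U_v$ for each nonempty $U_v$, together with a set $B\subset\mathcal P$ of at most $m$ pairs. For $\pi=(j,v)\in\mathcal P$, define the linear functional $y_\pi(\zeta)=\zeta_j-\zeta_{a_v}$ on $V$. Call $\pi$ *tame* if $y_\pi$ is a linear combination of the functionals indexed by $B$ with coefficients in $[-1,1]$. Otherwise call it *wild*.

The next lemma combines barycentric spanners [2] with random sampling in the manner of [6].

**Lemma 5** Let $K=\lceil c_2r\log^4n\rceil$, where $c_2$ is a large absolute constant. There is a nonrandom list of at most $\rho^{cm}$ frames with the following property. For each $\eta\in\mathcal N$ with $\Delta(\eta)\le\Delta_0$, some frame in the list has $|y_\pi(\eta)|\le2M$ for all $\pi\in B$, and its wild pairs have total mass at most $K$.

**Proof** Draw the anchors independently, with probabilities proportional to $w$. Independently, form $\mathcal Z\subset\mathcal P$ by including each $\pi$ independently with probability $\alpha\nu(\pi)$, where $\alpha=m/(8\Delta_0\log n)$.

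For each $Y\subset\mathcal Z$ with $|Y|\le m/\log n$, consider the functionals indexed by $\mathcal Z\setminus Y$. Choose among them a basis of their span with maximal absolute determinant, and let $B_Y$ index it. By Cramer's rule, all pairs in $\mathcal Z\setminus Y$ are tame for $B_Y$. This produces at most $(n^2)^{m/\log n}=e^{2m}$ frames.

Given the anchors, there are at most $n^{2m}$ possible sets $B$. If the wild pairs of a given $B$ have mass above $K$, the probability that $\mathcal Z$ contains at most $m$ of them is at most $e^{m-\alpha K/2}\le n^{-2m}/4$. So with probability at least $3/4$, every $B_Y$ has wild mass at most $K$.

Now fix $\eta$ and let $X=\{\pi:|y_\pi(\eta)|>2M\}$. If $(j,v)\in X$, then $\eta_j$ or $\eta_{a_v}$ is farther than $M$ from $\mu_v$. Hence $E\nu(X)\le2\Delta_0$. By Markov's inequality, $Y=X\cap\mathcal Z$ has at most $m/\log n$ elements with probability at least $3/4$.

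One draw therefore serves $\eta$ with probability at least $1/2$. With positive probability, $\lceil\log_2|\mathcal N|\rceil+1$ independent draws serve every $\eta$. They contain at most $\rho^{cm}$ frames. ∎

### 2.4 Proofs of the Theorems

**Proof of Theorem 1(i)** We use sample compression [8]. A near-maximizer is replaced by a point determined by $m$ convex constraints, taken from a list of about $mn$. There are about $n^m$ such choices.

**Step 1** *Typical predictors.* To each $\eta\in\mathcal N$ with $\Delta(\eta)\le\Delta_0$, assign one frame from Lemma 5. For $t\in I_v$, put $\bar R(t)=R(t)\cap U_v$, and call its members tame or wild according to the pairs $(j,v)$. For $\zeta\in V$, let $\bar p^\zeta(t)$ be the probability vector on $\bar R(t)$ proportional to $e^{\zeta_j}$, or zero if $\bar R(t)$ is empty. On $\mathcal E$ we have $Z(\bar p^\zeta)\ge Z(p^\zeta)$.

Let $\omega(t)$ be the $\bar p^\eta(t)$-mass of the wild subjects. Let $F$ be the set of wild pairs $(j,v)$ with $T_j\le2^v$. The number of wild failures is at most $|F|$.

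We claim that on $\mathcal E$, outside an event of probability at most $e^{-x}/2$, every $\eta\in\mathcal N$ with $Z(p^\eta)\ge1$ satisfies:

(a) $G(\eta)\le2r$ and $\Delta(\eta)\le\Delta_0$;

(b) $|F|\le3K$;

(c) $\sum_i\delta_i\omega(T_i)\le8K$;

(d) if the tame pairs of period $v$ have mass above $K$, then one of them has $T_j\le2^{v-1}$.

Fix $\eta$. For (a), the vector $q_j=p_j^\eta e^{\gamma_j/2}/(1+1/n)$ has sum at most one, because $ne^{-M/2}=1/n$. Lemma 1 gives $P[Z(p^\eta)\ge1,\,G(\eta)>2r]\le e^{1-r}$. Lemma 4 handles the second half of (a).

For (b), $|F|$ is a sum of independent variables in $[0,4\log n]$, and $E|F|\le K$. Thus $E\exp\{|F|/(4\log n)\}\le\exp\{2K/(4\log n)\}$, and (b) fails with probability at most $e^{-r}$.

For (c), the vector $q_j=\bar p_j^\eta\exp\{\omega/2-I(j\text{ is wild})\}$ has sum at most $(1-\omega/2)e^{\omega/2}\le1$. If $\mathcal E$, (b) and $Z(p^\eta)\ge1$ hold but (c) fails, then $Z(q)\ge e^K$. This has probability at most $e^{-K}$.

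Finally, (d) fails in a given period with probability at most $e^{-K/2}$, and there are at most $|\mathcal P|$ periods to consider. Summing over $\mathcal N$ gives at most $n^{6m+2}e^{-r}\le e^{-x}/2$, as claimed.

Let $L\ge0$. Let $\mathcal B$ be the event that $\mathcal E$ holds, the exceptional event does not occur, and $\Lambda(S)>L+2$. By Lemma 3 and (2.3), on $\mathcal B$ there is $\eta\in\mathcal N$ with $Z(p^\eta)\ge e^L$. Take the first such $\eta$ and its frame. In Steps 2–4 we work on $\mathcal B$.

**Step 2** *Near and remote failures.* For a failure $i$ with $T_i\in I_v$, abbreviate $y_j=y_{(j,v)}(\eta)$ and $\gamma_i=\gamma_i(T_i)$. Tame pairs have $|y_j|\le2mM\le r$. Call $i$ *near* if $|y_i|\le4r$, and *remote* otherwise. Remote failures are wild, so there are at most $3K$ of them. We show that

$$T_iW(T_i)\le3K\quad\text{for every remote failure } i.\tag{2.4}$$

Subjects outside $U_v$ contribute at most $1/n$ to $T_iW(T_i)$, and wild subjects at most $K$. If $y_i<-4r$, no tame subject is at risk, since otherwise $\gamma_i>3r$, contrary to (a). If $y_i>4r$, no tame pair $(j,v)$ has $T_j\le2^{v-1}$. Otherwise $j$ would be a failure while $i$ was at risk, with gap above $3r$. By (d), the tame subjects then contribute at most $K$. This proves (2.4).

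**Step 3** *The constraints.* Put $\theta=m/(K\log n)$. Both $K/m$ and $1/\theta$ are at most $\rho^c$. We use three types of constraints on $\zeta\in V$.

*Type 1:* $y_\pi(\zeta)\le u$ or $y_\pi(\zeta)\ge u$, where $\pi\in B$ and $u\in n^{-1}\mathbb Z\cap[-3M,3M]$.

*Type 2:* the same inequalities, where $\pi$ is wild and $u\in\theta\mathbb Z\cap[-7r,7r]$.

There are at most $mn\rho^c$ constraints of these two types.

The third type describes the risk set of a remote failure without naming the earlier failures. Split $I_v$ into $K$ equal consecutive intervals $I_{v,1},\dots,I_{v,K}$, and let $I_{v,K+1}=(2^v,\infty]$. Define

$$U_{v,b}=\{j:(j,v)\text{ is wild},\ C_j\in I_{v,b}\},\qquad f_b=1+|\{(j,v)\in F:j\in U_{v,b}\}|.$$

Then $f_b<n^2$ and $\sum_{b=1}^{K+1}f_b\le5K$.

Independently of the data, draw independent random sets $\Omega_{f,a}$ of subjects, for $1\le f<n^2$ and $1\le a\le N_f=\lceil c_3f\theta^{-2}\log n\rceil$. Each subject belongs to $\Omega_{f,a}$ independently with probability $1/(f+1)$.

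Consider a remote failure $i$ with $T_i\in I_{v,b_0}$, and an index $b\ge b_0$. Call $a$ *clean* if $\Omega_{f_b,a}$ contains no $j\in U_{v,b}$ with $T_j<T_i$. There are fewer than $f_b$ such $j$.

Given the failure times, each $j\in U_{v,b}\cap R(T_i)$ lies in a $\mathrm{Binomial}(N_{f_b},\phi)$ number of clean sets. Here $\phi=\phi(i,b)\ge1/\{3(f_b+1)\}$ does not depend on $j$. There are at most $n^2$ pairs $(i,j)$. For a large absolute constant $c_3$, Chernoff's inequality shows that, with conditional probability at least $1/2$,

$$\text{all these numbers lie between }(1-\theta)N_{f_b}\phi\text{ and }(1+\theta)N_{f_b}\phi.\tag{2.5}$$

*Type 3:* for $i,v,b$ as above and clean $a$,

$$\sigma(\zeta):=\sum_{j\in U_{v,b}\cap\Omega_{f_b,a},\ C_j\ge T_i}e^{\zeta_j-\zeta_i}\le n^{-5}\exp\{(1+\theta)^u\},\tag{2.6}$$

where $u$ is an integer with $0\le u\le\lceil2\theta^{-1}\log(4r)\rceil$. There are at most $\rho^c$ values of $u$. Since $a$ is clean, the sum runs over $U_{v,b}\cap\Omega_{f_b,a}\cap R(T_i)$.

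All three types define closed convex sets. Let $\eta'$ be the point of least norm that satisfies all those constraints which $\eta$ satisfies.

**Step 4** *The loss in likelihood.* We show that (2.5) implies

$$Z(\bar p^{\eta'})\ge e^{L-cm}.\tag{2.7}$$

For a failure $i$ in period $v$, write $y_j'=y_{(j,v)}(\eta')$ and $\ell_i=\log\{\bar p_i^\eta(T_i)/\bar p_i^{\eta'}(T_i)\}$. By Type 1, $|y'_j-y_j|\le m/n$ for tame pairs.

Suppose that $i$ is near. By (a), $y_j\le6r$ on $\bar R(T_i)$. Type 2 gives $y'_j\le\max(y_j,-6r)+\theta$ for wild $j\in\bar R(T_i)$, and $y'_i\ge y_i-\theta$ if $i$ is wild. With $\omega=\omega(T_i)$, it follows that

$$e^{\ell_i}\le e^{m/n+\theta I(i\text{ is wild})}\{(1-\omega)e^{m/n}+\omega e^\theta+ne^{\theta-2r}\}.$$

Hence $\ell_i\le(2m+1)/n+\theta I(i\text{ is wild})+2\theta\omega$. By (b) and (c), the sum of $\ell_i$ over near failures is at most $cm$.

Suppose that $i$ is remote. In (2.6) we have $\log\{n^5\sigma(\eta)\}\le10\log n+\gamma_i\le4r$. The smallest admissible $u$ therefore gives

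$$\sigma(\eta')\le e^{\theta(10\log n+\gamma_i)}\sigma(\eta)+3n^{-5}.$$

Sum over clean $a$, divide by $(1-\theta)N_{f_b}\phi$, and use (2.5) and $1/\phi\le3n^2$. This yields

$$\sum_{j\in U_{v,b}\cap R(T_i)}e^{\eta'_j-\eta'_i}\le e^{\theta(13\log n+\gamma_i)}\sum_{j\in U_{v,b}\cap R(T_i)}e^{\eta_j-\eta_i}+18n^{-3}.$$

The sets $U_{v,b}\cap R(T_i)$, $b\ge b_0$, partition the wild part of $\bar R(T_i)$, and at most $n$ of them are nonempty. If a tame subject is at risk, then $y_i>4r$ by Step 2, and so $y'_i\ge4r-\theta$. The tame subjects then contribute at most $ne^{-2r}$ to $1/\bar p_i^{\eta'}(T_i)$. In either case,

$$\ell_i\le\theta(13\log n+\gamma_i)+1/n.$$

By (a) and (b), the sum over remote failures is also at most $cm$. Since $Z(\bar p^\eta)\ge e^L$, this proves (2.7).

**Step 5** *Counting.* By Lemma 2, at most $m$ constraints determine $\eta'$. Form a *code* that records the frame, the labels of these constraints, and the value $f_b$ for each index $b$ occurring in them. The label of a Type 3 constraint is $(i,v,b,a,u)$, together with a flag saying whether $T_i\in I_{v,b}$.

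The number of choices for the occurring indices $b$ and their values $f_b$ is at most

$$\sum_{j=0}^m\binom{K+1}{j}\binom{5K}{j}\le\rho^{cm}.$$

Given these, the number of available Type 3 labels is at most $|\mathcal P|\rho^c\sum_bN_{f_b}$. Because $\sum_bf_b\le5K$, this is at most $mn\rho^c$. A set of $mn\rho^c$ labels has at most $(en\rho^c)^m$ subsets of size at most $m$. Thus all codes belong to a nonrandom list of size at most $n^m\rho^{cm}$.

Condition now on the sets $\Omega_{f,a}$, and fix a code $\kappa$. In an unflagged constraint, the restriction $C_j\ge T_i$ is automatic and can be omitted. So $\kappa$ determines the point of least norm, say $\eta_\kappa$, as a function of the failure times of its flagged subjects. Set $\eta_\kappa=0$ if the constraints are inconsistent. The code also specifies one interval $J_i=I_{v,b}$, with $b\le K$, for each flagged subject. Define

$$X_\kappa=Z(\bar p^\zeta)\big|_{\zeta=\eta_\kappa}\prod_{i\text{ flagged}}I\{\delta_i=1,\ T_i\in J_i,\ T_iW(T_i)\le3K\}.$$

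Cut each $J_i$ at the censoring times. On each product of the resulting intervals, $\eta_\kappa$ is a fixed vector, so (2.2) applies. Summing over these products gives

$$EX_\kappa\le\prod_{i\text{ flagged}}\int_{J_i}\frac{3K}t\,dt\le3^m.$$

By (2.4) and (2.7), $\sum_\kappa X_\kappa\ge e^{L-cm}$ whenever $\mathcal B$ and (2.5) hold. Markov's inequality now gives

$$\tfrac12P(\mathcal B)\le n^m\rho^{cm}e^{-L}.$$

Take $L=m\log n+x+c_4m\log\rho$ with $c_4$ large, so that $P(\mathcal B)\le e^{-x}/2$. Finally, $m\log\rho\le m\log(9\log n)+x/\log n$. Together with Step 1, this proves (2.1). ∎

**Proof of Theorem 1(ii)** We combine the rank interpretation of the partial likelihood [11] with a hyperplane count, as in [4]. For an ordering $o$ of the subjects, let $q^o(t)$ be the point mass at the first member of $R(t)$. Let $\xi_1,\dots,\xi_n$ be standard exponential, independent of each other and of the data. Let $o(\eta,\xi)$ list the subjects by increasing $\xi_je^{-\eta_j}$.

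The risk sets are nested, so lack of memory gives $Z(p^\eta)=E_\xi Z(q^{o(\eta,\xi)})$. Hence

$$e^{\Lambda(S)}\le E_\xi\sum_{o\in\mathcal O(\xi)}Z(q^o),$$

where $\mathcal O(\xi)$ is the set of strict orderings obtained as $\eta$ ranges over $V$. These orderings correspond to regions of an arrangement of at most $n^2$ hyperplanes in $V$. There are at most $\sum_{j\le m}\binom{n^2}{j}\le(en^2/m)^m$ regions [16]. Lemma 1 completes the proof. ∎

**Proof of Theorem 2** Apply (2.1) to every nonempty $S$, with $x=|S|\log d+\log\log n$. With probability at least $1-2/n-e/\log n$,

$$l_n(\boldsymbol\beta)-l_n(\boldsymbol\beta_0)\le(1+\epsilon/4)\|\boldsymbol\beta\|_0\log(nd)\quad\text{for all }\boldsymbol\beta\ne\mathbf 0.\tag{2.8}$$

Next we use the affinity argument of Barron and Cover [3]. For $\eta'$ in the net of $S$, the vector $q_j=(p_j^{\eta'}p_j^0)^{1/2}\exp\{\mathsf h^2(p^{\eta'},p^0)\}$ has sum at most one. By Lemma 1, with probability tending to one, $Z(q)\le(nd)^{7|S|}$ for all nonempty $S$ and all such $\eta'$.

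If $\eta'$ approximates the predictor of $\boldsymbol\beta$ as in Lemma 3, then $\mathsf h^2(p^{\boldsymbol\beta},p^{\eta'})\le2/n$. Thus $\mathsf h^2(p^{\boldsymbol\beta},p^0)\le2\mathsf h^2(p^{\eta'},p^0)+4/n$. When all factors $p_i^{\boldsymbol\beta}(T_i)$ of the partial likelihood are at least $e^{-n^2}$, the left side of

$$l_n(\boldsymbol\beta)-l_n(\boldsymbol\beta_0)+\mathcal H_n(\boldsymbol\beta)\le15\max(\|\boldsymbol\beta\|_0,1)\log(nd)\tag{2.9}$$

is therefore at most $2\log Z(q)+6$. Otherwise it is negative on $\mathcal E$, by (2.3). So (2.9) holds for all $\boldsymbol\beta$ with probability tending to one.

Average (2.8) and (2.9), giving the latter weight $\epsilon/180$. For all $\boldsymbol\beta\ne\mathbf 0$ we obtain

$$\mathrm{MBIC}(\boldsymbol\beta)+2l_n(\boldsymbol\beta_0)\ge\frac\epsilon9k_n\|\boldsymbol\beta\|_0+\frac\epsilon{90}\mathcal H_n(\boldsymbol\beta).$$

By (A2), the left side at $\hat{\boldsymbol\beta}$ is at most $\{s+o_p(1)\}k_n$. If $s=0$, this forces $\hat{\boldsymbol\beta}=\mathbf 0$ with probability tending to one. If $s\ge1$, it gives both bounds when $\hat{\boldsymbol\beta}\ne\mathbf 0$. When $\hat{\boldsymbol\beta}=\mathbf 0$, they follow from (2.9) and (A2). ∎

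**Proof of Theorem 3** We exclude underfitting and overfitting in turn.

**Case 1** $\mathcal A\not\subset\widehat{\mathcal A}$. By Theorem 2 and (A3) with $a=c_\epsilon$, this has probability tending to zero.

**Case 2** $\mathcal A\subsetneq\widehat{\mathcal A}$. For each $S\supset\mathcal A$ with $j\ge1$ additional covariates, apply (2.1) with $x=j\log d+\log\log n$. With probability tending to one, all these sets satisfy

$$2\Lambda(S)\le\{2+o(1)\}\{(s+j)\log n+j\log d\}\le(1-\epsilon/4)jk_n.$$

Every $\boldsymbol\beta$ with such a support has $\mathrm{MBIC}(\boldsymbol\beta)-\mathrm{MBIC}(\boldsymbol\beta_0)\ge\epsilon k_n/4$. By (A2), this case also has probability tending to zero. ∎

## 3 Sharpness

### 3.1 Lower Bounds

We say that MBIC *fails* along a sequence of models if

$$\inf_{\mathrm{supp}(\boldsymbol\beta)=\mathcal A}\mathrm{MBIC}(\boldsymbol\beta)-\inf_{\boldsymbol\beta}\mathrm{MBIC}(\boldsymbol\beta)\xrightarrow{p}\infty.$$

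Best subset selection then misses $\mathcal A$ with probability tending to one. By Remark 1, so does the global SICA selector when the cube is large enough and the grid contains the tuning values given there.

**Theorem 4** In each of the following cases there are models satisfying (A1) with the stated property.

(i) Let $m\to\infty$, $m\le n$, and let $\log m/\log n$ tend to $0$ or to $1$. Then $d=m$ and $\Lambda(\{1,\dots,m\})\ge\{1-o_p(1)\}m\log n$.

(ii) Let $d\to\infty$, $d\le n!$ and $0<k_n\le(2-\epsilon)\log(nd)$. Then $\boldsymbol\beta_0=\mathbf 0$ and MBIC fails.

(iii) Let $s\to\infty$, $d>s$, $s+\log d=n^{o(1)}$ and $0<k_n\le(2-\epsilon)\{(s+1)\log n+\log d\}$. Then (A3) holds and MBIC fails.

**Remark 3** The extended BIC [5, 14] with parameter at most one charges at most $\log n+2\log d$ per covariate. By part (ii), it can fail under the null model for every diverging $d$ of at most polynomial growth. The same holds for the ordinary BIC.

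### 3.2 A Grouped Design

Throughout, $h_0\equiv1$, unused subjects are censored at time zero, and unused covariates are zero.

Let $h\to\infty$ be an integer and $N=h^3$. Group $g=1,\dots,N$ has $n_g$ subjects, with positions $u=1,\dots,n_g$ and a common hazard $w_{(g)}$. All of them are censored at $t_g=1/(h^2n_gw_{(g)})$. We shall ensure that $t_g\ge h^2t_{g-1}$.

In group $g$, the probability of two failures is at most $h^{-4}$, and so is the probability of a failure before $t_{g-1}$. With probability at least $1-2/h$, each group therefore has at most one failure, which occurs after all earlier groups have left. We work on this event.

Call a group *active* if it has a failure, and let $u_g$ be the position of that failure. The number $J$ of active groups is $\mathrm{Binomial}(h^3,1-e^{-1/h^2})$, so $J=\{1+o_p(1)\}h$.

If a linear predictor makes every failure the strict maximum of its risk set, then $l_n$ tends to zero along its multiples. We build such predictors from the fact that $2u_gu-u^2$ has its unique maximum at $u=u_g$. One quadratic covariate can be shared by all groups, so each active group costs only one further covariate. Related devices are the polynomial designs of [4] and the Minkowski sums with many vertices in [9].

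### 3.3 Proof of Theorem 4

**Part (ii).** Let $h\to\infty$ so slowly that $h^3\log h=o\{\min(\log n,\log d)\}$. For each $n$ we use one of two designs.

**Case 1** $\log d>\sqrt h\log n$. Use no censoring, and put $j=\lfloor\log d/\log n\rfloor\le n$. For each ordered $j$-tuple of subjects, include a covariate equal to $j,j-1,\dots,1$ on the tuple and zero elsewhere. This needs at most $d$ covariates. As the coefficient of the covariate listing the first $j$ failures tends to infinity, the gain in $l_n$ tends to

$$\log\{n!/(n-j)!\}\ge j\log(n/e)=\{1-o(1)\}\log(nd).$$

Hence MBIC fails.

**Case 2** $\log d\le\sqrt h\log n$. Use the grouped design with $w_{(g)}=1$ and $n_g=n_*h^{2(N-g)}$, where $n_*=\lfloor nh^{-2N}\rfloor=n^{1-o(1)}$. Encode positions by $b=\lceil\log_2n\rceil$ binary digits, and put $b'=\lfloor\log_2d\rfloor-2N$. The first two covariates are $-g$ and $-u^2$.

For each nonempty set of groups $g_1<\dots<g_j$, put $a=\lceil jb/(b+b')\rceil$. Divide the $(j-a)b$ digit places of groups $g_{a+1},\dots,g_j$ into $a$ batches of size at most $b'$. For each $l\le a$ and each assignment of values to batch $l$, include the covariate that equals:

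- $u$ on group $g_l$;
- on each of $g_{a+1},\dots,g_j$, $n^2$ times the number of the subject's digits that lie in batch $l$ and match the assignment;
- zero elsewhere.

The total number of covariates is at most $2+N2^N2^{b'}\le d$.

Now take the set of active groups, and the assignments given by the positions of their failures. Give the $l$th of these covariates the coefficient $2u_{g_l}$, and add $-u^2$. On group $g_l$, $l\le a$, the failure is the strict maximum. On each remaining active group, a wrong digit costs at least $2n^2$, while $-u^2$ varies by less than $n^2$. The failure is the strict maximum there too. Adding a large multiple of $-g$ makes it the strict maximum of its whole risk set.

Since $b+b'\sim\log_2(nd)$ and $\log(nd)=o(h\log n)$, we obtain

$$\inf\mathrm{MBIC}\le\Big(\frac{Jb}{b+b'}+3\Big)k_n\le\{2-\epsilon+o_p(1)\}h\log n.$$

On the other hand, $\mathrm{MBIC}(\mathbf 0)\ge2J\log n_*=\{2-o_p(1)\}h\log n$. Hence MBIC fails.

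**Part (iii).** Put $a=\lfloor\log(d-s)/\log(n+1)\rfloor$ and $h=\lfloor s+a-(s+a)^{2/3}\rfloor$. Since $d-s\ge d/(s+1)$, we have $h\log n\sim(s+1)\log n+\log d$. Also $h=n^{o(1)}$ and $P[J\le s-1+a]\to1$.

Take $n_g=n_*=\lfloor n/(2N)\rfloor$. Add $s$ uncensored groups, numbered $N+1,\dots,N+s$, each of size $\lfloor n/(2s)\rfloor$. Choose $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^s$ orthogonal to $\mathbf 1=(1,\dots,1)^T$, with any $s-1$ of them linearly independent. The relevant covariates at position $u$ are

$$-\frac gs\mathbf 1+u\mathbf v_g\ \text{ in group }g\le N,\qquad-\frac{N+j}s\mathbf 1-\frac un\mathbf e_j\ \text{ in group }N+j,$$

where $\mathbf e_j$ is the $j$th unit vector. Their true coefficients all equal $n^2$.

The true predictor is $-n^2g$ in group $g\le N$ and $-n^2(N+j)-nu$ in group $N+j$. Thus $t_g\ge h^2t_{g-1}$. With probability tending to one, the added subjects fail after $t_N$, in order of group and position.

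For each set $E$ of at most $a$ subjects, include an irrelevant covariate equal to $-u^2+A\,I(i\in E)$ on the first $N$ groups and zero elsewhere. Here $A$ is a large number chosen below. There are at most $(n+1)^a\le d-s$ such covariates.

Choose $\mathbf b\in\mathbb R^s$ with $\mathbf b^T\mathbf v_g=2u_g$ for the first $\min(J,s-1)$ active groups. Let $E$ consist of the failures in the other active groups. Use $\mathbf b$ for the relevant covariates, and coefficient one for the covariate of $E$. There are finitely many possible outcomes, so one $A$ makes every failure in the first $N$ groups the strict maximum of its group. Adding a large multiple of $\boldsymbol\beta_0$ makes all failures the strict maxima of their risk sets. Hence

$$\inf\mathrm{MBIC}\le(s+1)k_n.$$

If instead $\boldsymbol\beta$ has support $\mathcal A$, its predictor is affine in $u$ on each group. The factor of the partial likelihood for active group $g$ is then at most $1/\min(u_g,n_*+1-u_g)$. The positions are uniform, so with probability tending to one all these minima are at least $n_*/h^2$. Therefore

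$$\inf_{\mathrm{supp}(\boldsymbol\beta)=\mathcal A}\mathrm{MBIC}(\boldsymbol\beta)\ge sk_n+\{2-o_p(1)\}h\log n,$$

and MBIC fails.

It remains to verify (A3). If $\beta_j=0$ for some $j\le s$, the predictor of $\boldsymbol\beta$ is constant on group $N+j$. At every failure $i$ of this group except the last, $p_i^{\boldsymbol\beta}\le1/2$, whereas $p_i^0\ge1-ne^{-n}$. Thus $\mathcal H_n(\boldsymbol\beta)\ge cn/s$. Since $s^2k_n=n^{o(1)}$, (A3) holds.

**Part (i).** If $m=n^{o(1)}$, use the design of part (iii) with $d=s+1=m$. With probability tending to one, $\sup l_n=0$ and $-l_n(\boldsymbol\beta_0)\ge J\log n_*=\{1-o_p(1)\}m\log n$.

If $m=n^{1-o(1)}$, take $\boldsymbol\beta_0=\mathbf 0$ and $m$ uncensored subjects, each with its own indicator covariate. Then $\Lambda=\log m!\sim m\log n$. ∎

## 4 Concluding Remarks

The proof of Theorem 1 never uses the linear form of $\log w_i$. It therefore also applies to misspecified submodels of a proportional hazards model with arbitrary relative risks, with $l_n(\boldsymbol\beta_0)$ replaced by the true log partial likelihood.

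The designs in Section 3 are deliberately extreme. They show what the Cox model alone can guarantee, and they do not conflict with the use of smaller penalties under regularity conditions.

Two questions remain open. For $m=n^\alpha$ with $0<\alpha<1$, Theorem 1 holds, but we have not shown that its leading constant is attained. Similarly, Theorem 3 holds for all $s$, but its penalty is shown to be minimal only in the ranges of Theorem 4(ii) and (iii). These exclude bounded $s\ge1$ and polynomially growing $s$.
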